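# Short Proof of Recurrence and Convergence for a Stochastic Method in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schäffler, Schultz, and Weinzierl search for Pareto-optimal points with a stochastic differential equation. Under their growth assumption on the drift, their main theorem asserts that the solution reaches every ball around a Pareto-optimal point in finite mean time and has a limit law under which the drift has mean zero. We give a short direct proof under the same assumption, with convergence in total variation. Once the solution is constructed, the proof needs one application of the Itô formula, one change of measure, and averaging in time. No recurrence or ergodic theorem is quoted.

**Key Words.** Vector optimization, stochastic differential equations, hitting times, invariant measures, total variation.

## 1. Introduction

We are concerned with the problem

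$$\text{(VOP)}\quad \min_{x\in\mathbb R^n} f(x),$$

for a twice continuously differentiable function $f=(f_1,\dots,f_m)^T$. Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 1.1.** A point $\bar x$ is Pareto-optimal if $f_i(x)\le f_i(\bar x)$ for all $i$ implies $f(x)=f(\bar x)$.

Let $q(x)$ be the shortest vector in the convex hull $K(x)$ of $\nabla f_1(x),\dots,\nabla f_m(x)$. The method of Ref. 1 follows a path of

$$\text{(SDE)}\quad dX_t=-q(X_t)\,dt+\epsilon\,dB_t,\qquad X_0=x_0,$$

where $\{B_t\}$ is an $n$-dimensional Brownian motion. The method is justified by Theorem 3.3 of Ref. 1, which we take as the main theorem of that paper. Under a growth condition on $q$ (Assumption A below), it says that every ball around a Pareto-optimal point is hit almost surely and in finite mean time, and that $X_t$ converges in distribution to some $X$ with $\mathbb E\,q(X)=0$.

Ref. 1 obtains this theorem by an appeal to the stability theory of Hasminskij (Ref. 2). It also asserts that $q$ is locally Lipschitzian, which Svaiter has shown to be false in general (Ref. 3). Other routes to such results use petite sets and regeneration (Refs. 4–5), or couple two solutions (Refs. 6–7). Ref. 8 gives a short argument under a geometric drift condition, which is stronger than the condition available here. The recent direct approach of Ref. 9 starts from a given invariant measure.

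The simplest earlier route known to us is that of Cañizo and Mischler (Ref. 10, Lemma 4.3 and Theorem 4.4). It requires a drift inequality for a discrete-time kernel and a local coupling condition, both of which would first have to be verified for (SDE). It then constructs a weighted norm that decreases along the iterates, distinguishing two cases. Hitting times and the identity $\mathbb E\,q(X)=0$ would need further arguments.

In this paper, all the assertions follow from two estimates in continuous time. Time averages of the laws of $X_t$ are almost invariant and have a bounded moment, and this forces them to be Cauchy in the ordinary total variation metric. The same two estimates bound the mean hitting time by a linear inequality. We need no weighted norm, coupling, regeneration, transition density, Feller property, or weak compactness. Unlike Refs. 5–6 and 10, we do not pursue rates of convergence.

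The ingredients have precedents, and the contribution lies in their arrangement. Powers of $|x|$ are classical Lyapunov functions for such drifts (Refs. 2 and 6). The use of the Girsanov theorem for local mixing is taken from Veretennikov (Ref. 7, Section 2.4). Lemma 3.3 is a variant of Lemma 3.1 of Ref. 10, where the equilibrium is also found as the limit of a Cauchy sequence. Time averages go back to Ref. 11, and the hitting time estimate is in the spirit of the drift criteria of Ref. 4.

In Section 2, we collect the two properties of $q$ that are needed. Section 3 contains the main theorem and its proof. In Section 4, an example shows why two natural shortcuts are not available.

## 2. Properties of the Drift

We begin with the continuity of $q$. The result is known (see Ref. 3), and we include the argument.

**Lemma 2.1.** The function $q$ is continuous.

**Proof.** Fix $x,y$, and put $d=\max_i|\nabla f_i(x)-\nabla f_i(y)|$. There is a $v\in K(x)$ with $|v-q(y)|\le d$. The minimality of $q(x)$ gives $q(x)^T(q(x)-v)\le0$, so

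$$q(x)^T(q(x)-q(y))\le d\,|q(x)|.$$

Exchanging $x$ and $y$ and adding, we get

$$|q(x)-q(y)|^2\le d\,(|q(x)|+|q(y)|).$$

As $y\to x$, the number $d$ tends to zero, while $|q(y)|\le\max_i|\nabla f_i(y)|$ stays bounded. □

The following hypothesis is that of Ref. 1. It is in force from now on, with the same $\epsilon$ as in (SDE).

**Assumption A.** For some $\epsilon>0$ and $r>0$,

$$x^Tq(x)\ge\frac{1+n\epsilon^2}{2}\,\max(1,|q(x)|),\qquad\text{whenever }|x|>r.$$

Let $L=(\epsilon^2/2)\Delta-q^T\nabla$, and put

$$a=1/(2\epsilon^2),\qquad V(x)=2|x|^{2+a},\qquad W(x)=|x|^a\max(1,|q(x)|).$$

The function $V$ is twice continuously differentiable. The function $W$ controls both mass and drift far from the origin: for each $R>0$,

$$\max(1,|q(x)|)\le R^{-a}W(x),\qquad\text{whenever }|x|>R.\tag{1}$$

**Lemma 2.2.** There is a constant $C>0$ such that $LV\le C-W$ on $\mathbb R^n$.

**Proof.** Differentiation gives

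$$LV(x)=2(2+a)|x|^a\left[(n+a)\epsilon^2/2-x^Tq(x)\right].$$

By the choice of $a$, we have $(n+a)\epsilon^2/2=(1+n\epsilon^2)/2-1/4$. For $|x|>r$, the bracket is therefore at most $-\frac14\max(1,|q(x)|)$, and so $LV\le-W$. On the remaining ball, the continuous function $LV+W$ is bounded. □

## 3. Recurrence and Convergence

We work on the Wiener space $\Omega$, with Wiener measure $\mathbb P$ and the augmented filtration $\{\mathcal F_t\}$ of $\{B_t\}$. We write $\alpha(g)=\int g\,d\alpha$.

Besides the Itô formula and the Girsanov theorem for bounded integrands, we quote two facts. They serve only to define the process and say nothing about its long-time behavior.

(a) If $b:\mathbb R^n\to\mathbb R^n$ is bounded and Borel measurable, then $dX_t=b(X_t)\,dt+\epsilon\,dB_t$ has a pathwise unique strong solution from every starting point (Ref. 12).

(b) Suppose that such an equation, with $b$ locally bounded and Borel measurable, has a pathwise unique solution on $[0,\infty[$ from every starting point. Then the solutions form a Markov process (Ref. 13, Chapter 21). That is, the laws $P_t(x,\cdot)$ of $X_t$, started at $x$, are Markov kernels, and $\mathbb P(X_{t+s}\in A\mid\mathcal F_t)=P_s(X_t,A)$.

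The first of our two estimates limits the time spent far from the origin.

**Lemma 3.1.** For every $x_0$, (SDE) has a unique continuous strong solution on $[0,\infty[$. Every bounded stopping time $\tau$ satisfies

$$\mathbb E\,V(X_\tau)+\mathbb E\int_0^\tau W(X_t)\,dt\le V(x_0)+C\,\mathbb E\,\tau.\tag{2}$$

**Proof.** For integers $N>|x_0|$, apply (a) with $b(x)=-q(x)1_{\{|x|\le N\}}$. This defines the solution uniquely up to the first time $\sigma_N$ at which $|X_t|=N$. The Itô formula and Lemma 2.2 give (2) with $\tau\wedge\sigma_N$ in place of $\tau$. In particular,

$$2N^{2+a}\,\mathbb P(\sigma_N\le T)\le V(x_0)+CT,\qquad\text{for all }T>0,$$

so $\sigma_N\uparrow\infty$ almost surely. The Fatou lemma now yields (2). □

The second estimate says that, from a bounded region, every set of appreciable Gaussian measure is reached at time one with appreciable probability. Let $\gamma$ be the law of $\epsilon B_1$.

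**Lemma 3.2.** For all $R>0$ and $\eta>0$, there is a $\delta=\delta(R,\eta)>0$ such that

$$P_1(x,A)\ge\delta,\qquad\text{whenever }|x|\le R\text{ and }\gamma(A)\ge\eta.$$

**Proof.** Choose $\rho>0$ with $\mathbb P(\max_{t\le1}|\epsilon B_t|\ge\rho)\le\eta/2$. Start the solution at $x$, let $\sigma$ be the first time at which $|X_t|=R+\rho$, and put

$$u_t=\epsilon^{-1}(x-q(X_t))\,1_{\{t\le\sigma\}},\qquad Z=\exp\left(-\int_0^1u_t^T\,dB_t-\frac12\int_0^1|u_t|^2\,dt\right).$$

We have $|u_t|\le M$, where $M$ depends on $R$ and $\rho$ but not on $x$. Since $Z^2\exp(-\int_0^1|u_t|^2dt)$ is the stochastic exponential belonging to $2u$, it follows that $\mathbb E\,Z^2\le e^{M^2}$.

By the Girsanov theorem, $\tilde B_t=B_t+\int_0^tu_s\,ds$ is a Brownian motion on $[0,1]$ under $d\mathbb Q=Z\,d\mathbb P$. Moreover,

$$X_t=(1-t)x+\epsilon\tilde B_t,\qquad\text{for }t\le\sigma\wedge1.$$

If $\max_{t\le1}|\epsilon\tilde B_t|<\rho$, this identity forces $\sigma>1$, and then $X_1=\epsilon\tilde B_1$. Hence, by the Cauchy–Schwarz inequality,

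$$\eta/2\le\gamma(A)-\eta/2\le\mathbb Q(X_1\in A)\le\left(e^{M^2}P_1(x,A)\right)^{1/2}.$$

Take $\delta=\eta^2e^{-M^2}/4$. □

For probability measures $\alpha,\beta$ on $\mathbb R^n$, let

$$\|\alpha-\beta\|=\sup_A|\alpha(A)-\beta(A)|$$

be their total variation distance. This metric is complete, and a Markov kernel never increases it. Lemma 3.2 implies that two measures with moderate $W$-moments are close if $P_1$ hardly reduces their distance.

**Lemma 3.3.** Let $R>0$ and $\delta_R=\delta(R,1/2)$. For all probability measures $\alpha,\beta$,

$$\|\alpha-\beta\|\le\delta_R^{-1}\big(\|\alpha-\beta\|-\|\alpha P_1-\beta P_1\|\big)+R^{-a}\big(\alpha(W)+\beta(W)\big).\tag{3}$$

**Proof.** Denote the last term by $h$, which we may assume finite. Let $\alpha-\beta=\nu^+-\nu^-$ be the Jordan decomposition. Both parts have mass $d=\|\alpha-\beta\|$. Since $\nu^+\le\alpha$ and $\nu^-\le\beta$, (1) shows that each gives mass at least $d-h$ to the ball $\{|x|\le R\}$.

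If $\gamma(A)\ge1/2$, then by Lemma 3.2 both $\nu^+P_1(A)$ and $\nu^-P_1(A)$ lie between $\delta_R(d-h)$ and $d$. Thus,

$$|\alpha P_1(A)-\beta P_1(A)|\le d-\delta_R(d-h).$$

The left-hand side is unchanged when $A$ is replaced by its complement, so this holds for every Borel set $A$. Take the supremum and rearrange. □

We come to the main theorem. Write

$$S(\bar x,p)=\{x:|x-\bar x|\le p\},\qquad s_{\bar x,p}=\inf\{t\ge0:X_t\in S(\bar x,p)\},$$

with $\inf\emptyset=\infty$.

**Theorem 3.1.** Let $\epsilon$ satisfy Assumption A. For every $x_0\in\mathbb R^n$, every $p>0$, and every $\bar x\in\mathbb R^n$ (in particular, every Pareto-optimal $\bar x$), the following statements hold:

(i) $\mathbb P(s_{\bar x,p}<\infty)=1$.

(ii) $\mathbb E\,s_{\bar x,p}<\infty$.

(iii) As $t\to\infty$, the law of $X_t$ converges in total variation to a probability measure $\pi$, which does not depend on $x_0$ and satisfies $\pi(|q|)<\infty$ and $\pi(q)=0$. In particular, $X_t$ converges in distribution to a random variable $X:\Omega\to\mathbb R^n$ with $\mathbb E\,q(X)=0$.

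**Proof.**

(i), (ii) Write $s=s_{\bar x,p}$. Fix $R$ by $R^a=2C$, and let $\delta=\delta(R,\gamma(S(\bar x,p)))$. If $s>t$ and $X_{t+1}\in S(\bar x,p)$, then $t<s\le t+1$. The Markov property at time $t$ and Lemma 3.2 therefore give

$$\delta\,\mathbb P(s>t,\ |X_t|\le R)\le\mathbb P(t<s\le t+1).$$

The integral of the right-hand side over $t\ge0$ is at most 1. So the mean time spent in $\{|x|\le R\}$ before $s$ is at most $1/\delta$. The time spent outside this ball is bounded by (1) and (2). Together, for every $T>0$,

$$\mathbb E(s\wedge T)\le\frac1\delta+\frac{V(x_0)+C\,\mathbb E(s\wedge T)}{2C}.$$

Solving for $\mathbb E(s\wedge T)$ and letting $T\to\infty$, we get

$$\mathbb E\,s\le2/\delta+V(x_0)/C.$$

This proves (ii), and hence (i).

(iii) *Existence of $\pi$.* Define the time averages

$$\pi_T^x=\frac1T\int_0^TP_t(x,\cdot)\,dt.$$

They satisfy

$$\pi_T^x(W)\le C+V(x)/T,\qquad\|\pi_T^xP_\theta-\pi_T^x\|\le\theta/T,\quad\text{for all }\theta\ge0.\tag{4}$$

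The first bound comes from (2). The second holds because applying $P_\theta$ shifts the interval of integration by $\theta$. By (3), (4), and the triangle inequality,

$$\|\pi_T^x-\pi_{T'}^y\|\le\delta_R^{-1}\left(\frac1T+\frac1{T'}\right)+R^{-a}\left(2C+\frac{V(x)}T+\frac{V(y)}{T'}\right).$$

Let $T,T'\to\infty$, and then $R\to\infty$. The averages are thus Cauchy, and they converge to a probability measure $\pi$ that does not depend on $x$. Passing to the limit in (4), with $W$ first replaced by $\min(W,k)$ and then $k\to\infty$, we obtain

$$\pi(W)\le C,\qquad\pi P_\theta=\pi,\quad\text{for all }\theta\ge0.$$

*Convergence to $\pi$.* Since $\pi$ is invariant, $D(t)=\|P_t(x_0,\cdot)-\pi\|$ is nonincreasing. Apply (3) to $P_t(x_0,\cdot)$ and $\pi$, and average over $t\in[0,T]$. Because

$$\int_0^T\big(D(t)-D(t+1)\big)\,dt=\int_0^1D(t)\,dt-\int_T^{T+1}D(t)\,dt\le1,$$

the result is

$$D(T)\le\frac1T\int_0^TD(t)\,dt\le\frac1{\delta_RT}+R^{-a}\left(2C+\frac{V(x_0)}T\right).$$

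Letting $T\to\infty$, and then $R\to\infty$, shows that $D(T)\to0$.

*Mean of the drift.* Write $\pi_T=\pi_T^{x_0}$. By (1), $q$ is integrable with respect to $\pi_T$ and $\pi$, and

$$|\pi_T(q)-\pi(q)|\le2\,\|\pi_T-\pi\|\max_{|x|\le R}|q(x)|+R^{-a}\left(2C+\frac{V(x_0)}T\right).$$

Taking limits in the same order gives $\pi_T(q)\to\pi(q)$. On the other hand, (2) and the Jensen inequality give

$$\mathbb E|X_T|\le(V(x_0)+CT)^{1/(2+a)}=o(T).$$

Taking expectations in (SDE), we find

$$\pi_T(q)=(x_0-\mathbb E\,X_T)/T\to0.$$

Therefore, $\pi(q)=0$. Finally, the Wiener space has no atoms, so it carries a random variable $X$ with law $\pi$. □

By (iii) and dominated convergence, $\alpha P_t(A)\to\pi(A)$ for every initial law $\alpha$ and every Borel set $A$. Hence, $\pi$ is the only invariant probability measure.

## 4. Example

Let $m=1$ and $\epsilon>0$, and consider

$$f(x)=(\kappa/2)\log(1+|x|^2),\qquad\kappa=1+n\epsilon^2/2.$$

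Then $q(x)=\kappa x/(1+|x|^2)$. As $|x|\to\infty$, we have $q(x)\to0$ and $x^Tq(x)\to\kappa>(1+n\epsilon^2)/2$. So Assumption A holds.

Here (SDE) is a gradient system with a smooth, globally Lipschitzian drift. Its invariant law has the classical density proportional to

$$\exp(-2f(x)/\epsilon^2)=(1+|x|^2)^{-n/2-1/\epsilon^2},$$

and this law is $\pi$ by uniqueness. Two shortcuts are therefore excluded.

First, for each $k\ge2$, we have $L|x|^k=O(|x|^{k-2})$ at infinity. No such power satisfies a geometric drift inequality $LV\le C-cV$ with $c>0$, which is the usual way of verifying the hypothesis of Ref. 8.

Second, $\pi$ has no first moment when $\epsilon^2\ge2$. The identity $\pi(q)=0$ then cannot be obtained by saying that a stationary solution has constant mean. The proof above uses only the growth of $\mathbb E|X_T|$ from a fixed starting point, and so covers this case.

## References

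1. Schäffler, S., Schultz, R., and Weinzierl, K., *Stochastic Method for the Solution of Unconstrained Vector Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 114, pp. 209–222, 2002.
2. Hasminskij, R. Z., *Stochastic Stability of Differential Equations*, Sijthoff and Noordhoff, 1980.
3. Svaiter, B. F., *Hölder Continuity of the Steepest Descent Direction for Multiobjective Optimization*, arXiv:1802.01402, 2018.
4. Meyn, S., and Tweedie, R. L., *Markov Chains and Stochastic Stability*, 2nd Edition, Cambridge University Press, Cambridge, England, 2009.
5. Douc, R., Fort, G., and Guillin, A., *Subgeometric Rates of Convergence of f-Ergodic Strong Markov Processes*, Stochastic Processes and Their Applications, Vol. 119, pp. 897–923, 2009.
6. Veretennikov, A. Yu., *On Polynomial Mixing and Convergence Rate for Stochastic Difference and Differential Equations*, Theory of Probability and Its Applications, Vol. 44, pp. 361–374, 2000.
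7. Veretennikov, A. Yu., *Note on Local Mixing Techniques for Stochastic Differential Equations*, arXiv:2010.09833, 2020.
8. Hairer, M., and Mattingly, J. C., *Yet Another Look at Harris' Ergodic Theorem for Markov Chains*, Progress in Probability, Birkhäuser, Basel, Switzerland, Vol. 63, pp. 109–117, 2011.
9. Forré, P., *A Direct Route to Markov Chain Convergence via Asymptotic Equivalence with the Target*, arXiv:2608.03353, 2026.
10. Cañizo, J. A., and Mischler, S., *Harris-Type Results on Geometric and Subgeometric Convergence to Equilibrium for Stochastic Semigroups*, arXiv:2110.09650, 2021.
11. Kryloff, N., and Bogoliouboff, N., *La Théorie Générale de la Mesure dans son Application à l'Étude des Systèmes Dynamiques de la Mécanique Non Linéaire*, Annals of Mathematics, Vol. 38, pp. 65–113, 1937.
12. Veretennikov, A. Yu., *On Strong Solutions and Explicit Formulas for Solutions of Stochastic Integral Equations*, Mathematics of the USSR-Sbornik, Vol. 39, pp. 387–403, 1981.
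13. Kallenberg, O., *Foundations of Modern Probability*, 2nd Edition, Springer, New York, NY, 2002.
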